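\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\e}{\mathrm{e}}
\allowdisplaybreaks

\title{\LARGE \bf A Short Stability Proof for Event-Triggered Boundary Control of Linearized Mixed-Autonomy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Yu proposed an event-triggered backstepping controller for a linearized $4\times4$ hyperbolic model of congested traffic with human-driven vehicles (HV) and autonomous vehicles (AV). This paper gives a short proof of their exponential stability estimate, with the same controller, trigger, gain conditions and constants. The proof covers all initial profiles that have one-sided limits. It excludes the Zeno phenomenon by one estimate along characteristics, so it needs neither a derivative of the actuation deviation nor a Riccati comparison. As in the original work, the estimate gives stability when its rate is positive, and an example shows that this proviso cannot simply be deleted. Under the same gain conditions, we also show that a dwell time independent of the initial profile exists exactly when the outlet reflection coefficient vanishes, which is not the case in the traffic model.
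\end{abstract}

\section{Introduction}
Stop-and-go waves on a congested freeway can be damped from the boundary by ramp metering. Backstepping controllers were designed for the Aw-Rascle-Zhang (ARZ) model in~\cite{YK} and for its two-class extension in~\cite{BYK}. Zhang and Yu~\cite{ZY} applied the two-class design to HV and AV, with the input held constant between events. Their main result~\cite[Thm.~5]{ZY} is the exponential stability of the linearized closed loop.

Event-triggered control with a static rule was analyzed by Tabuada~\cite{Tab}. Girard~\cite{Gir} added an internal variable and included it in the Lyapunov function. Espitia, Girard, Marchand and Prieur~\cite{EGMP} carried this method to backstepping for $2\times2$ hyperbolic systems, and~\cite{Esp,SRD,ZY} follow their scheme. In this scheme the Lyapunov estimate is brief, and most of the work goes into showing that events do not accumulate. For that purpose one bounds the derivative of the actuation deviation, differentiates a quotient built from the trigger, and compares the result with a Riccati equation. In~\cite{ZY} this part also has a gap. The feedback contains the boundary value $R\w^+(L,t)$, whose derivative is left out in the proof of~\cite[Lemma~3]{ZY}.

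Other ways to exclude the Zeno phenomenon are known in other settings. A waiting time can be built into the trigger~\cite{RD,SD}. Strecker, Cantoni and Aamo~\cite{SCA} use supremum bounds and characteristics for a static trigger, which in the linear case monitors an integral of the state. Baudouin, Marx and Tarbouriech~\cite{BMT} argue by uniform continuity for a damped wave equation. The work closest in spirit to ours is that of Baloul et al.~\cite{BBELL}, who use a positive threshold to exclude accumulation without estimating the inter-event times. They assume bounded control and feedback operators, whereas both are unbounded here.

The main contribution of this paper is a short and complete proof of the stability estimate of~\cite{ZY}, for initial profiles with one-sided limits. We keep the Lyapunov function of~\cite{Gir,EGMP,ZY} and replace the dwell-time analysis by the following observation. If events accumulated at a finite time, consecutive samples of the feedback would stay a fixed distance apart. But up to an error $O(\delta)$, the state is a translate of the state $\delta$ time units earlier, when only finitely many events had occurred. The samples therefore converge, which is a contradiction. This removes Lemma~3 and Theorem~4 of~\cite{ZY} from the proof, together with their lower bounds on the gains. The inverse kernels are not needed either.

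The estimate gives decay when its rate is positive, a condition left implicit in~\cite{ZY}. As complements, we show that the stability statement is false if nothing replaces this condition, and that the uniform dwell time of~\cite[Thm.~4]{ZY} exists for $R=0$ but fails for $R\neq0$.

Section~\ref{sec2} recalls the traffic model and Section~\ref{sec3} the controller. Section~\ref{sec4} proves the main result. Section~\ref{sec5} contains the two complements, which the main proof does not use, and Section~\ref{sec6} concludes.

\section{Mixed-autonomy Traffic Model}\label{sec2}
For each class $n\in\{\mathrm h,\mathrm a\}$, the density $\rho_n$ and the velocity $v_n$ on the road $[0,L]$ obey~\cite{BYK,ZY}
\begin{align}
\partial_t\rho_n+\partial_x(\rho_nv_n)&=0,\label{mass}\\
(\partial_t+v_n\partial_x)(v_n-V_{e,n})&=(V_{e,n}-v_n)/\tau_n .
\end{align}
The classes interact through the equilibrium speeds $V_{e,n}=V_n(1-(AO/\overline{AO}_n)^{\gamma_n})$, which depend on the area occupancy $AO=(a_{\rm h}\rho_{\rm h}+a_{\rm a}\rho_{\rm a})/W$. Write $J=\rho_{\rm h}v_{\rm h}+\rho_{\rm a}v_{\rm a}$ for the total flow, and mark equilibrium values by a star. The input $U$ meters the outflow:
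\begin{equation}
\rho_n(0,t)=\rho_n^\star,\quad J(0,t)=J^\star,\quad J(L,t)=J^\star+U(t).\label{flow}
\end{equation}
As in~\cite{ZY}, all results concern the linearization at a congested equilibrium.

\section{Backstepping Control Design}\label{sec3}
\subsection{Boundary control model and its solutions}
In the scaled Riemann variables $\w^+=(w_1,w_2,w_3)^{\mathsf T}$ and $\w^-=w_4$, the linearized model is~\cite{BYK,ZY}
\begin{align}
\w^+_t+\Lambda^+\w^+_x&=\Sigma^{++}(x)\w^++\Sigma^{+-}(x)\w^-,\label{s1}\\
\w^-_t-\Lambda^-\w^-_x&=\Sigma^{-+}(x)\w^+,\label{s2}\\
\w^+(0,t)&=Q\w^-(0,t),\label{s3}\\
\w^-(L,t)&=R\w^+(L,t)+\bar U_d(t).\label{s4}
\end{align}
Here $\Lambda^+=\mathrm{Diag}\{\lambda_1,\lambda_2,\lambda_3\}$ has positive diagonal entries, $\Lambda^-=-\lambda_4>0$, $Q=(q_1,q_2,q_3)^{\mathsf T}$ and $R=(R_1,R_2,R_3)$. The couplings are smooth, and $\bar U_d$ is a nonzero multiple of $U$. We write $\Sigma\w$ for the right-hand side of \eqref{s1}--\eqref{s2} and $\|\cdot\|$ for the norm of $L^2(0,L)$. The main proof uses nothing else about the coefficients.

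The controller samples $\w^+(L,t)$, which has no pointwise meaning for general $L^2$ data, and no class of data is specified in~\cite{ZY}. We allow every \emph{regulated} initial profile $\w^0$, that is, every profile with finite one-sided limits at all points. This includes piecewise continuous, $BV$ and $H^1$ data, without compatibility conditions. After changing countably many values, we may take $w^0_1,w^0_2,w^0_3$ left-continuous and $w^0_4$ right-continuous. The incoming values at the two corners are given by \eqref{s3}--\eqref{s4}.

Solutions are understood along characteristics, as in~\cite{Bre}:
\begin{align}
w_j(x,t)={}&w_j(x-\lambda_j\delta,t-\delta)\nonumber\\
&+\int_0^\delta(\Sigma\w)_j(x-\lambda_js,t-s)\,ds\label{char}
\end{align}
whenever the segment lies in $[0,L]\times[0,\infty)$. We recall three elementary open-loop facts, for a right-continuous step input with finitely many steps.

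\emph{(a) There is a unique solution that is bounded on bounded time intervals. For every $x$, the function $\w(x,\cdot)$ is right-continuous and has left limits.} Indeed, following \eqref{char} back to $t=0$ through finitely many reflections gives a linear Volterra equation in time. Its Picard iterates converge uniformly on bounded time intervals, and each has the stated one-sided limits by dominated convergence. The same equation shows that the profile $\w(\cdot,t)$, except for the single value $\w^-(L,t)$, depends only on the input before time $t$.

\emph{(b) Integration by parts is valid.} Each $w_j$ is Lipschitz along its characteristics. By Fubini's theorem, for $p\in C^1[0,L]$ the integrals $\int pw_j\,dx$ and $\int pw_j^2\,dx$ are locally Lipschitz in $t$, with the usual derivatives. Differential relations in $t$ are meant almost everywhere.

\emph{(c) With $C$ depending only on the coefficients,}
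\begin{equation}
\sup_{[0,L]\times[0,t]}|\w|\le C\e^{Ct}\Big(\sup|\w^0|+\sup_{s\le t}|\w^-(L,s)|\Big).\label{sup}
\end{equation}
To see this, follow \eqref{char} back until $t=0$ or $x=L$, using \eqref{s3} at most once. The left-hand side $N(t)$ is then at most $C$ times the sum of the bracket and $\int_0^tN(s)\,ds$, and Gronwall's inequality applies.

\subsection{Backstepping transformation and controller}
The controller is defined by kernels $\K(x,\xi)\in\mathbb R^{1\times3}$ and $M(x,\xi)\in\mathbb R$ on $0\le\xi\le x\le L$, which solve
\begin{align*}
\Lambda^-\K_x-\K_\xi\Lambda^+&=\K\Sigma^{++}(\xi)+M\Sigma^{-+}(\xi),\\
\Lambda^-(M_x+M_\xi)&=\K\Sigma^{+-}(\xi),\\
\K(x,x)(\Lambda^++\Lambda^-I)&=-\Sigma^{-+}(x),\\
\Lambda^-M(x,0)&=\K(x,0)\Lambda^+Q.
\end{align*}
As in~\cite{ZY}, we take from the continuous-time design~\cite{DVK,HDVK} that these equations have a unique bounded solution, given by successive approximations. It is $C^1$, since the coefficients are smooth and each unknown has its data on a single side of the triangle. Set $\alpha=\w^+$ and
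\begin{align}
\beta(x,t)&=\w^-(x,t)-\int_0^x[\K\ \,M](x,\xi)\,\w(\xi,t)\,d\xi,\label{back}\\
F(t)&=\int_0^L[\K\ \,M](L,\xi)\,\w(\xi,t)\,d\xi .
\end{align}
The continuous-time feedback of~\cite{ZY} is
\begin{equation}
\bar U(t)=F(t)-R\w^+(L,t).\label{U}
\end{equation}
For any input, let $d=\bar U_d-\bar U$ be the actuation deviation. Differentiating \eqref{back}, integrating by parts and using the kernel equations gives
\begin{gather}
\beta_t-\Lambda^-\beta_x=0,\qquad \beta(0,t)=\w^-(0,t),\label{beta}\\
\beta(L,t)=\w^-(L,t)-F(t)=d(t).\label{betaL}
\end{gather}
For $\alpha$ we simply keep equation \eqref{s1}. The map $\w\mapsto\vartheta=(\alpha,\beta)$ is the identity minus a Volterra operator with bounded kernel. Hence $p_1\|\w\|^2\le\|\vartheta\|^2\le p_2\|\w\|^2$ for some $p_1,p_2>0$.

\section{Event-triggered Boundary Control}\label{sec4}
Fix positive parameters $A_1,A_2,A_3,B,\mu,\sigma,\zeta,\eta$ and $\varsigma_1,\dots,\varsigma_4$. The index $i$ always runs over $\{1,2,3\}$. The trigger of~\cite{ZY} uses the function
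\begin{equation}
V(t)=\int_0^L\Big(\sum_i\frac{A_i}{\lambda_i}\e^{-\frac{\mu x}{\lambda_i}}\alpha_i^2+\frac{B}{\Lambda^-}\e^{\frac{\mu x}{\Lambda^-}}\beta^2\Big)dx,\label{V}
\end{equation}
which satisfies $p_3\|\vartheta\|^2\le V\le p_4\|\vartheta\|^2$ for some $p_3,p_4>0$. We abbreviate $b=B\e^{\mu L/\Lambda^-}$ and
\begin{equation}
S(t)=\sigma\mu V(t)+\sum_i\varsigma_i\alpha_i^2(L,t)+\varsigma_4\beta^2(0,t).
\end{equation}

\subsection{Dynamic triggering condition}
\begin{defi}[\cite{ZY}]\label{etm}
Let $t_0=0$ and $m(0)=m^0\le0$. On $[t_k,t_{k+1})$ the input is $\bar U_d(t)=\bar U(t_k)$, and
\begin{align}
\dot m&=-\eta m+bd^2-S,\label{m}\\
t_{k+1}&=\inf\{t>t_k:\ \zeta bd^2(t)\ge\zeta\sigma\mu V(t)-m(t)\}.\label{trig}
\end{align}
The infimum is taken along the solution with the input kept at $\bar U(t_k)$, and $\inf\emptyset=\infty$.\footnote{The factor $\zeta$ on the left of the inequality in \eqref{trig} is missing from one formula of~\cite[Def.~1]{ZY}. It is present in the rest of that definition and in the proofs there.}
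\end{defi}

If $V(0)=m^0=0$, the system is at rest and needs no update. We leave this case aside and assume $V(0)-m^0>0$ throughout. By (a), Definition~\ref{etm} determines a unique solution on $[0,T^\star)$, where $T^\star=\sup_kt_k$. The next two lemmas are the usual computations for dynamic triggers~\cite{Gir,EGMP,ZY}. We keep the first one strict in order to cover $m^0=0$.

\begin{lem}\label{sign}
The event times increase strictly, and $\e^{(\eta+1/\zeta)t}m(t)$ decreases strictly on $[0,T^\star)$. Whenever $t_{k+1}<\infty$,
\begin{equation}
\zeta b\,\big(\bar U(t_{k+1})-\bar U(t_k)\big)^2\ge-m(t_{k+1})>0.\label{jump}
\end{equation}
\end{lem}
\begin{proof}
Suppose that $m\le0$ and $\zeta\sigma\mu V-m>0$ at $t_k$, as is true for $k=0$. The functions $V$ and $m$ are continuous, $d$ is right-continuous, and $d(t_k)=0$. Hence $t_{k+1}>t_k$, and
\begin{equation}
\zeta bd^2<\zeta\sigma\mu V-m\quad\text{on }[t_k,t_{k+1}).\label{between}
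\end{equation}
Since $S\ge\sigma\mu V$, \eqref{m} gives $\dot m<-(\eta+1/\zeta)m$ there. This proves the monotonicity. If $t_{k+1}<\infty$, it also gives $m(t_{k+1})<0$, so the induction continues. By right-continuity the infimum in \eqref{trig} is attained, which yields \eqref{jump}.
\end{proof}

The gain conditions of~\cite[Thm.~5]{ZY} are
\begin{equation}
\varsigma_i\le A_i\e^{-\mu L/\lambda_i},\qquad \varsigma_4+\sum_iA_iq_i^2\le B.\label{gain}
\end{equation}
With $A=\max_iA_i$, we use the constant $\gamma$ of~\cite{ZY} and define the rate $\nu$:
\begin{align}
\gamma&=\frac{2A}{p_3\min_i\lambda_i}\Big(\max_x|\Sigma^{++}|+\big(1+\tfrac1{p_1}\big)\max_x|\Sigma^{+-}|\Big),\nonumber\\
\nu&=\min\{\eta,\ \mu(1-\sigma)-\gamma\}.\label{nu}
\end{align}

\begin{lem}\label{decay}
If \eqref{gain} holds, then on $[0,T^\star)$
\begin{equation}
V(t)+|m(t)|\le\e^{-\nu t}\big(V(0)+|m^0|\big).\label{est}
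\end{equation}
\end{lem}
\begin{proof}
Integration by parts, with \eqref{s1}, \eqref{s3}, \eqref{beta} and \eqref{betaL}, gives
\begin{align*}
\dot V={}&-\mu V+bd^2-\sum_iA_i\e^{-\frac{\mu L}{\lambda_i}}\alpha_i^2(L,t)\\
&-\Big(B-\sum_iA_iq_i^2\Big)\beta^2(0,t)\\
&+2\int_0^L\sum_i\frac{A_i}{\lambda_i}\e^{-\frac{\mu x}{\lambda_i}}w_i\,(\Sigma\w)_i\,dx.
\end{align*}
The last term is at most $\gamma V$ by the Cauchy-Schwarz inequality, because $\|\w^+\|^2\le V/p_3$ and $\|\w^-\|^2\le V/(p_1p_3)$. By \eqref{gain},
\[
\dot V\le-(\mu(1-\sigma)-\gamma)V+bd^2-S.
\]
Subtracting \eqref{m} and using $m\le0$, we get $\dot V-\dot m\le-\nu(V-m)$. Since $V-m=V+|m|$ is continuous across events, \eqref{est} follows.
\end{proof}

\subsection{Avoidance of Zeno phenomenon and stability}
The following argument replaces the dwell-time analysis.

\begin{thm}\label{zeno}
If \eqref{gain} holds and $\w^0$ is regulated, then $T^\star=\infty$.
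\end{thm}
\begin{proof}
Suppose that $t_k\uparrow T^\star<\infty$. By Lemma~\ref{sign}, $-m$ is bounded below by a positive constant on $[t_1,T^\star)$. By \eqref{jump}, the sequence $\bar U(t_k)$ does not converge.

On the other hand, $V$ and $m$ are bounded on $[0,T^\star)$ by \eqref{est}. Hence $F$ is bounded, and so is $d$ by \eqref{between}. Thus $\w^-(L,\cdot)=F+d$ is bounded, and \eqref{sup} gives a constant $C_1$ with $|\w|,|\Sigma\w|\le C_1$ on $[0,L]\times[0,T^\star)$.

Fix $x\in(0,L)$ and any $j$, or $x=L$ and $j\le3$. For small $\delta>0$ the point $x-\lambda_j\delta$ lies in $(0,L)$, and \eqref{char} gives, for large $k$,
\begin{equation}
|w_j(x,t_k)-w_j(x-\lambda_j\delta,t_k-\delta)|\le C_1\delta .
\end{equation}
Only finitely many events occur up to time $T^\star-\delta$. By (a), $w_j(x-\lambda_j\delta,t_k-\delta)$ therefore converges as $k\to\infty$. So the upper and lower limits of $w_j(x,t_k)$ differ by at most $2C_1\delta$. As $\delta$ is arbitrary, $w_j(x,t_k)$ converges.

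In particular $\w^+(L,t_k)$ converges, and $F(t_k)$ converges by dominated convergence. By \eqref{U}, $\bar U(t_k)$ converges, a contradiction.
\end{proof}

The main result now follows.

\begin{thm}\label{main}
Assume \eqref{gain}, and let $\w^0$ be regulated. The system \eqref{s1}--\eqref{s4} under Definition~\ref{etm} has a unique solution for all $t\ge0$, with finitely many events in each bounded interval, and
\begin{equation}
\|\w(\cdot,t)\|^2\le\frac{\e^{-\nu t}}{p_1p_3}\big(p_2p_4\|\w^0\|^2+|m^0|\big).\label{final}
\end{equation}
If $\mu(1-\sigma)>\gamma$, the closed loop with state $(\w,m)$ is exponentially stable, with $\w$ measured in $L^2$.
\end{thm}
\begin{proof}
By Theorem~\ref{zeno}, the solution is global and \eqref{est} holds for all $t\ge0$. Combine it with $p_1p_3\|\w\|^2\le V\le p_2p_4\|\w\|^2$.
\end{proof}

The proof in~\cite{ZY} chooses $m^0=0$ and $\eta\ge\mu(1-\sigma)-\gamma$. With these choices, \eqref{final} becomes the estimate stated there,
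\[
\|\w(\cdot,t)\|^2\le\frac{p_2p_4}{p_1p_3}\,\e^{-(\mu(1-\sigma)-\gamma)t}\|\w^0\|^2 .
\]
The restrictions $\eta,\varsigma_1,\dots,\varsigma_4<1$ of~\cite[Thm.~5]{ZY} and the lower bounds on the gains in~\cite[Thm.~4]{ZY} have not been used.

\section{Dwell Time and Rate Condition}\label{sec5}
This section explains why Theorem~\ref{main} claims no uniform dwell time, and why its last sentence carries a condition.

\subsection{Minimal dwell time}
\begin{prop}\label{dwell}
(i) If $R=0$, then for any positive parameters there is $\tau^\star>0$ such that $t_{k+1}\ge t_k+\tau^\star$ for all events, all regulated $\w^0$ and all $m^0\le0$.

(ii) If $R\ne0$ and \eqref{gain} holds, then for each $m^0\le0$ there are smooth, compactly supported initial profiles for which $t_1$ is arbitrarily small.
\end{prop}
Part (i) uses a decreasing weight on $d^2$, a device from sampled-data control~\cite{NTC} that also appears in~\cite{RD,SD}. An obstruction related to (ii), for a different system, is given in~\cite{BBELL}.

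\begin{proof}
(i) Between events $\dot d=-\dot F$. Integration by parts bounds $|\dot F|$ by a multiple of $|\w^+(L,t)|+|\w^-(0,t)|+|\w^-(L,t)|+\|\w\|$. Since $\w^-(L,t)=F+d$, there is $c>0$, independent of the data, with $b\dot d^2\le c(S+bd^2)$. Put
\[
\tau^\star=\frac{\zeta}{2+2\eta\zeta+4c\zeta^2},\qquad g(t)=\zeta\Big(2-\frac{t-t_k}{\tau^\star}\Big).
\]
Suppose that $t_{k+1}<t_k+\tau^\star$, so that $\zeta<g\le2\zeta$ on $[t_k,t_{k+1}]$. Young's inequality gives $2gbd\dot d\le S+(1+4c\zeta^2)bd^2$. Hence $y=m+gbd^2$ satisfies
\[
\dot y+\eta y\le\big(2+2\eta\zeta+4c\zeta^2-\zeta/\tau^\star\big)bd^2=0 .
\]
As $y(t_k)\le0$, we have $y\le0$ on $[t_k,t_{k+1})$. Here $\bar U=F$ is continuous. Letting $t\uparrow t_{k+1}$ and using \eqref{jump}, we find $gbd^2\le-m\le\zeta bd^2$ in the limit, with $-m>0$. This contradicts $g>\zeta$.

(ii) Choose $i$ with $R_i\neq0$, and a smooth $\chi$ with compact support in $(0,2)$ and $\chi(1)=1$. Let $w_i^0(x)=H\chi((L-x)/\varepsilon)$ and let the other components vanish. The height $H$ is fixed below. Put $s=\varepsilon/\lambda_i$, and suppose that $t_1>s$ along a sequence $\varepsilon\to0$.

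We have $V(0)=O(\varepsilon)$. For small $\varepsilon$, \eqref{est} and \eqref{between} therefore give $|F|,|d|\le C_0$ on $[0,s]$, with $C_0$ independent of $H$ and $\varepsilon$. Since $\w^+(L,0)=0$,
\[
|R\w^+(L,s)|=|d(s)+F(s)-F(0)|\le3C_0 .
\]
By \eqref{sup}, $\w$ is bounded on $[0,L]\times[0,s]$ uniformly in $\varepsilon$. Then \eqref{char} gives $R\w^+(L,s)=R_iH+O(\varepsilon)$, which is a contradiction if $H>3C_0/|R_i|$. Thus $t_1\le\varepsilon/\lambda_i$ for all small $\varepsilon$.
\end{proof}

The traffic model falls under (ii). Its linearized total flow has the form $\sum_{j=1}^4\kappa_j\e^{r_jx}w_j$ with constants $\kappa_j,r_j$ and $\kappa_4\neq0$, and $R_i$ is a nonzero multiple of $\kappa_i$. The inlet condition in \eqref{flow} gives $\sum_i\kappa_iq_i+\kappa_4=0$, so $R\ne0$. The hypotheses of~\cite[Thm.~4]{ZY} hold together with \eqref{gain} when $\zeta$ is small. Hence the data-independent dwell time asserted there does not exist in general.

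\subsection{Positivity of the rate}
The statement of~\cite[Thm.~5]{ZY} places no restriction on $\sigma>0$. The following example shows that some restriction is needed. It does not show that $\mu(1-\sigma)>\gamma$ is sharp.

\begin{prop}\label{example}
Consider the linearized traffic model, and let $\theta=L/\Lambda^-$. If $\sigma\mu\theta>4\e^{\mu\theta}$, there is a smooth initial profile for which $t_1=\infty$ and $\|\w(\cdot,t)\|\to\infty$, whatever the other parameters are.
\end{prop}
\begin{proof}
Write \eqref{s1}--\eqref{s2} as $\w_t=\mathcal A\w$. No speed vanishes, so we can solve the linear ordinary differential equations $\mathcal A\varphi=0$ and $\mathcal A\psi=\varphi$ on $[0,L]$, with $\varphi(0)=(q_1,q_2,q_3,1)^{\mathsf T}$ and $\psi(0)=-\theta\varphi(0)$. Then $\w=t\varphi+\psi$ satisfies \eqref{s1}--\eqref{s3}.

By \eqref{mass}, the linearized total flow of the steady state $\varphi$ is constant in $x$. It vanishes at $x=0$, hence at $x=L$, which means $\varphi^-(L)=R\varphi^+(L)$. So $\w$ satisfies \eqref{s4} with a constant input.

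By \eqref{beta}, $\beta(x,t)=t-\theta+x/\Lambda^-$, and so $d(t)=t$. In particular $d(0)=0$, so the constant input is $\bar U(0)$. Moreover $V>0$ and
\[
V(t)\ge B\int_0^\theta(t-s)^2ds\ge\tfrac14B\theta t^2 .
\]
Therefore $bd^2\le4\e^{\mu\theta}V/\theta<\sigma\mu V$. Now \eqref{m} gives $\dot m\le-\eta m$, so $m\le0$ and the condition in \eqref{trig} is never met. Finally, $V(t)\to\infty$.
\end{proof}

\section{Conclusions}\label{sec6}
For regulated initial profiles, the stability estimate of~\cite{ZY} follows from the sign of the dynamic variable, one Lyapunov computation and one estimate along characteristics. The last of these handles the sampled boundary value without differentiating it. For the linearized traffic model, under the gain conditions \eqref{gain}, events never accumulate, although no dwell time is uniform in the initial profile. We have not determined whether each individual trajectory has a positive dwell time on the whole half-line.

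\end{document}
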